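\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumptions}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Rs}{\mathcal R}
\newcommand{\W}{\mathcal W}
\newcommand{\dH}{\operatorname{d}_H}
\newcommand{\Rae}{\R_{\mathrm{an},\exp}}

\begin{document}

\title[Order barriers for set-valued one-step methods]{Order Barriers for Set-Valued One-Step Methods with Arbitrary Selection Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which order a set-valued one-step method for reachable sets can attain if its selection strategy has a finite description, i.e.\ if the method is semialgebraic or, more generally, definable in an o-minimal structure. We consider smooth control-affine systems with a convex, compact, semialgebraic control set. The largest consistency order of a semialgebraic method is $3$ if the control set is a segment, $2$ for a polytope of higher dimension and $1$ if it is not a polytope. For definable methods it is $4$, $2$ and at most $2$, respectively. The best convergence order lies between this number and the next integer. In particular, no definable method converges with an order above $5$, whereas a definable method of order $4$ exists for single-input systems without any regularity assumption on the controls. For autonomous linear systems, a semialgebraic method with a convergence order above $2$ exists if and only if the control set is a polytope. An error estimate for the minimum time function follows.
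\end{abstract}
\maketitle

\section{Introduction}

Set-valued one-step methods approximate the reachable sets of a control system by iterating a set-valued map. Baier and Le \cite{BL1} showed how to recover the minimum time function of a linear system from such approximations. If the sets have the error $O(h^p)$ and the minimum time function is H\"older continuous with exponent $1/k$, the time discretization contributes $O(h^{p/k})$ to their estimate. Raising $p$ is the natural remedy for this loss. In the conclusions of \cite{BLp2} they name higher orders and nonlinear systems as the next steps.

High orders are hard to obtain for set-valued problems. The Euler scheme has order $1$ \cite{DF}. For linear systems, Veliov \cite{V1} obtained order $2$ and found that Runge--Kutta methods with constant or independently chosen stage controls cannot do better; see also \cite[Remark~3.8]{BL1}. This barrier concerns particular \emph{selection strategies} \cite{B}, and it can be passed by coupling the stage controls. Ferretti \cite{Fe} reaches higher orders for linear systems by matching moments of the control. Gr\"une and Kloeden \cite{GK} reach every order for nonlinear control-affine systems by matching iterated integrals. To compute a reachable set in this way, however, one has to describe the set of all values of these integrals. The methods with explicit descriptions that we know for nonlinear systems have low order. Under structural assumptions, Veliov \cite{V2} proves order $3/2$, and order $2$ for convex reachable sets. Local errors $O(h^3)$ are obtained for special classes of systems in \cite{GC}.

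In this article we ask which orders are possible with \emph{any} finitely described selection strategy. We call a method \emph{semialgebraic} if, on polynomial systems, one step can be described by finitely many polynomial equations, inequalities and quantifiers. We call it \emph{definable} if the description may use the functions of an o-minimal structure, for instance $\exp$, $\log$ and analytic functions on compact boxes. Let $U$ be a convex, compact, semialgebraic control set. Our main result, Theorem~\ref{thm:main}, gives the following largest consistency orders for smooth control-affine systems.

\begin{center}
\begin{tabular}{lcc}
\toprule
control set $U$ & semialgebraic & definable\\
\midrule
segment & $3$ & $4$\\
polytope of dimension $\ge 2$ & $2$ & $2$\\
not a polytope & $1$ & $1$ or $2$\\
\bottomrule
\end{tabular}
\end{center}

The convergence order can exceed these numbers by at most one. Hence there is an absolute barrier: no definable method converges with an order above $5$, or above $3$ if $\dim U\ge2$. On the positive side, the entry $4$ gives a finitely described fourth order method for smooth single-input systems, with no assumption on the regularity of controls or the convexity of reachable sets. For autonomous linear systems, Veliov's barrier $2$ holds for all semialgebraic methods exactly if $U$ is not a polytope. The barriers $2$ and $5$ remain valid if errors are measured only after a fixed positive time.

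Two points are left open. For nonlinear systems the best convergence order is determined only up to one unit, and the last entry of the table is not decided. The barriers say nothing about methods whose description grows as $h\to0$, and we make no claim about the efficiency of the fourth order method.

The proofs classify the sets of iterated integrals. The cases of length two with a polytope and of length three with a segment are close to known results, see \cite{AV} and \cite{KS,ALS}. We prove them for completeness. For length four we bound the number of arcs by a second variation in the switching times, in the manner of Agrachev and Gamkrelidze \cite{AG}. The example of length five is modelled on Fuller's chattering phenomenon \cite{Fu}. Semialgebraicity of reachable sets of integrator chains with box constraints is proved in \cite{HH}.

The article is organized as follows. Section~2 introduces the methods, o-minimal structures and iterated integrals. Section~3 states the main theorem and then proves its positive and negative parts. Its last two subsections treat errors after a fixed time, linear systems and the minimum time function.

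\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\dH$ for the Hausdorff distance and $\delta^*(l,A)=\sup_{x\in A}\langle l,x\rangle$ for the support function. Consider the control system
\begin{equation}\label{eq:sys}
\dot x(t)=f_0(x(t))+\sum_{i=1}^m u_i(t)f_i(x(t)),\qquad u(t)\in U,
\end{equation}
in $\R^n$ with measurable controls. The dimension $n$ is arbitrary. The set reached at time $t$ from $x$ is denoted by $\Rs(t,x)$. The following hypotheses hold throughout.

\begin{Assumption}\label{ass}\mbox{}
\begin{enumerate}
\item[(i)] $U\subset\R^m$ is convex, compact, semialgebraic and not a single point.
\item[(ii)] The vector fields $f_0,\dots,f_m$ are of class $C^\infty$.
\item[(iii)] The trajectories starting in a compact set are uniformly bounded on each bounded time interval.
\end{enumerate}
\end{Assumption}

\begin{Definition}
A \emph{one-step method} for a class of systems \eqref{eq:sys} assigns to each system set-valued maps $\Phi_h\colon\R^n\Rightarrow\R^n$, $h>0$, such that for every compact $K$ the sets $\Phi_h(K)$ are uniformly bounded for small $h$. The $k$-th iterate is $\Phi_h^k$. The method has \emph{consistency order} $p$, respectively \emph{convergence order} $q$, if
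\[
\dH\big(\Phi_h(x),\Rs(h,x)\big)\le Ch^{p+1},\qquad
\max_{0<kh\le t_f}\dH\big(\Phi_h^k(x),\Rs(kh,x)\big)\le Ch^{q},
\]
respectively. These estimates are required for every system of the class, every $t_f>0$, all $x$ in a compact set $K$ and all small $h$. The constant $C$ may depend on the system, on $t_f$ and on $K$.
\end{Definition}

A \emph{structure} is a family of subsets of the spaces $\R^n$ which contains the semialgebraic sets and is closed under Boolean operations, products and projections. It is \emph{o-minimal} if its subsets of $\R$ are finite unions of points and intervals. Its members, and functions whose graphs are members, are called \emph{definable}. The semialgebraic sets form the smallest o-minimal structure. Another one is $\Rae$, generated by $\exp$ and the restrictions of analytic functions to compact boxes. We recall the following facts from \cite{vdD,DM} and, for (d), from \cite{CLR}.

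\begin{Proposition}\label{prop:omin}
In an o-minimal structure the following holds.
\begin{enumerate}
\item[(a)] A set described by a first order formula in terms of definable sets is definable. This covers closures, suprema and compact Hausdorff limits, as $h\downarrow0$, of a definable family $(A_h)_{h>0}$.
\item[(b)] A definable set has finitely many connected components, and these are definable. In particular, no infinite discrete subset of $\R$ is definable.
\item[(c)] A definable function on an open set is $C^2$ on a dense, open, definable subset.
\item[(d)] If $g(\pi,t)$ is semialgebraic and bounded in $t\in[0,1]$ for each $\pi$, then $\pi\mapsto\int_0^1g(\pi,t)\,dt$ is definable in $\Rae$.
\end{enumerate}
\end{Proposition}

\begin{Definition}
A one-step method is \emph{semialgebraic} if, for every system of its class with polynomial $f_0,\dots,f_m$, the set $\{(h,x,y)\colon y\in\Phi_h(x)\}$ is semialgebraic. It is \emph{definable} if each of these sets is definable in some o-minimal structure.
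\end{Definition}

\begin{Remark}
An explicit or implicit Runge--Kutta method with $s$ stages is semialgebraic if its stage controls range over a semialgebraic subset of $\R^{sm}$. This subset may depend semialgebraically on $h$ and $x$ and need not lie in $U^s$. Taylor methods with semialgebraic sets of coefficients are also covered, and so is taking convex hulls after each step.

Each barrier below uses definability on a single triangular polynomial system, whose flows for constant controls are polynomial. Access to exact flows or exact fundamental matrices therefore does not remove it.
\end{Remark}

Set $u_0\equiv1$. For a word $\alpha=(\alpha_1,\dots,\alpha_k)\in\{0,\dots,m\}^k$ of length $|\alpha|=k$, define the \emph{iterated integral}
\[
w_\alpha(u,t)=\int_{0<s_1<\dots<s_k<t}u_{\alpha_1}(s_1)\cdots u_{\alpha_k}(s_k)\,ds.
\]
We are interested in the sets
\[
\W_p(U)=\big\{(w_\alpha(u,1))_{1\le|\alpha|\le p}\colon u(\cdot)\in U\big\}.
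\]
The iterated integrals solve the polynomial control-affine system
\begin{equation}\label{eq:free}
\dot w_{\alpha i}=w_\alpha u_i,\qquad w_\emptyset=1,\qquad |\alpha|<p.
\end{equation}
Its reachable set from the origin at time $t$ is $D_t\W_p(U)$, where $D_t$ multiplies $w_\alpha$ by $t^{|\alpha|}$. Iterated integrals are continuous under weak convergence of bounded controls. Hence $\W_p(U)$ is compact, and piecewise constant controls with values in the extreme points of $U$ give a dense subset.

A product of iterated integrals of lengths $k$ and $l$ is a linear combination of iterated integrals of length $k+l$. Moreover, every $w_\alpha$ is a polynomial in the iterated integrals of the Lyndon words of length at most $|\alpha|$ \cite[Theorem~6.1]{Re}.

\begin{Lemma}\label{lem:proj}
Let $\W_p(U)$ be definable in an o-minimal structure. Then so is $\W_p(U')$ if $U'$ is the image of $U$ under an affine map, or under a projective map whose denominator is positive on $U$. The same holds if $U'$ is the Hausdorff limit of the images under a semialgebraic one-parameter family of such maps.
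\end{Lemma}
\begin{proof}
The map is induced by a linear map $L$ which sends the cone generated by $\{1\}\times U$ onto the cone generated by $\{1\}\times U'$. Iterated integrals are invariant under reparametrizations of the path $t\mapsto\int_0^t(1,u)$. They transform under $L$ by the linear map $L_*$ made of the tensor powers of $L$. With a measurable selection of preimages we obtain
\[
\W_p(U')=\{L_*D_tw\colon t>0,\ w\in\W_p(U),\ (L_*D_tw)_0=1\}.
\]
This set is definable, jointly in the entries of $L$. Replacing control values by nearest points shows that $\W_p(U')$ depends continuously on $U'$. Proposition~\ref{prop:omin}(a) now gives the last assertion.
\end{proof}

\section{Attainable orders of set-valued methods}

\subsection{Set-valued discretization methods}

Let $L_i$ be the derivative along $f_i$, and let $f_\alpha=L_{\alpha_1}\cdots L_{\alpha_k}\mathrm{id}$. The set-valued form of the Taylor method of \cite{GK} is
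\begin{equation}\label{eq:taylor}
\Phi_h(x)=\Big\{x+\sum_{1\le|\alpha|\le p}h^{|\alpha|}w_\alpha f_\alpha(x)\colon w\in\W_p(U)\Big\}.
\end{equation}
The next proposition shows that no method can avoid a description of $\W_p(U)$.

\begin{Proposition}\label{prop:red}
Fix an o-minimal structure and $p\ge1$.
\begin{enumerate}
\item[(a)] The method \eqref{eq:taylor} has consistency order and convergence order $p$. It is definable in the structure if $\W_p(U)$ is.
\item[(b)] Let $(\Phi_h)$ be a definable family for the system \eqref{eq:free}, and suppose that $\dH(\Phi_h(0),\Rs(h,0))=o(h^p)$. Then $\W_p(U)$ is definable.
\end{enumerate}
\end{Proposition}
\begin{proof}
(a) Insert the formula $g(x(t))=g(x(0))+\sum_{i=0}^m\int_0^tu_i\,L_ig(x(s))\,ds$ repeatedly into itself, starting with $g=\mathrm{id}$. This shows that $x(h)$ differs by $O(h^{p+1})$ from the element of \eqref{eq:taylor} given by the control $u(h\,\cdot)$. The bound is uniform in $u$ and locally uniform in $x(0)$. For fixed $w$, the expression in \eqref{eq:taylor} has the local Lipschitz constant $1+O(h)$ in $x$. Every control yields a discrete trajectory, and every discrete trajectory arises in this way. The discrete Gronwall lemma gives the convergence order $p$. For polynomial vector fields the $f_\alpha$ are polynomials, which gives definability.

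(b) For $h\le1$ we have $\|D_h^{-1}\|\le h^{-p}$. Hence the definable family $D_h^{-1}\Phi_h(0)$ converges to $\W_p(U)$, and Proposition~\ref{prop:omin}(a) applies.
\end{proof}

The problem is thus reduced to the following classification, which is proved in Subsections~\ref{sub:pos} and~\ref{sub:neg}.

\begin{Theorem}\label{thm:class}
Let Assumption~\ref{ass}(i) be fulfilled.
\begin{enumerate}
\item[(a)] Let $U$ be a segment. Then $\W_3(U)$ is semialgebraic. The set $\W_4(U)$ is definable in $\Rae$, but is not semialgebraic. The set $\W_5(U)$ is not definable in any o-minimal structure.
\item[(b)] Let $\dim U\ge2$. Then $\W_2(U)$ is semialgebraic if and only if $U$ is a polytope. The set $\W_3(U)$ is not definable in any o-minimal structure.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{thm:main}
Fix $U$ and consider the class of all systems \eqref{eq:sys} satisfying Assumptions~\ref{ass}. The largest consistency orders $p_{\rm alg}$ of a semialgebraic method and $p_{\rm def}$ of a definable method are as follows:
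\begin{enumerate}
\item[(a)] $p_{\rm alg}=3$ and $p_{\rm def}=4$ if $U$ is a segment;
\item[(b)] $p_{\rm alg}=p_{\rm def}=2$ if $U$ is a polytope with $\dim U\ge2$;
\item[(c)] $p_{\rm alg}=1$ and $p_{\rm def}\in\{1,2\}$ if $U$ is not a polytope.
\end{enumerate}
If $p$ denotes the respective number, then a method of the respective type converges with order $p$, and none converges with an order greater than $p+1$.
\end{Theorem}
\begin{proof}
The set $\W_1(U)=\{1\}\times U$ is semialgebraic. Let $p$ be the largest number for which $\W_p(U)$ is semialgebraic, respectively definable. Theorem~\ref{thm:class} gives the stated values, and Proposition~\ref{prop:red}(a) gives a method of order $p$. A consistency order above $p$, or a convergence order above $p+1$, would give the error $o(h^{p+1})$ in the first step. This contradicts Proposition~\ref{prop:red}(b), applied with $p+1$.
\end{proof}

\subsection{Finite descriptions of the selection sets}\label{sub:pos}

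\begin{Proposition}
If $U$ is a polytope, then $\W_2(U)$ is semialgebraic.
\end{Proposition}
\begin{proof}
Let $v_1,\dots,v_M$ be the vertices. Consider a control made of finitely many blocks on which it equals a vertex. Let $S_j$ be the total length of the blocks of $v_j$, and let $S_{ij}$ be the measure of $\{s<t\colon u(s)=v_i,\ u(t)=v_j\}$. The iterated integrals of length at most two are linear in these numbers.

Fix $j$ and vary only the lengths of the blocks of $v_j$. Then $S_j$ and the $S_{ij}$, $i\ne j$, are $M$ linear functions of these lengths. They determine $S_{ji}=S_iS_j-S_{ij}$ and $S_{jj}=S_j^2/2$, and the remaining numbers do not change. By Carath\'eodory's theorem for cones, the same values are attained with at most $M$ positive lengths.

Doing this for each $j$ leaves at most $M^2$ blocks. Controls with at most $M^2$ blocks therefore give a dense subset of $\W_2(U)$. This subset is compact and semialgebraic, so it equals $\W_2(U)$.
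\end{proof}

We turn to segments. By Lemma~\ref{lem:proj} we may take $U=[-1,1]$. Let $\mathcal X$ be the set of $1$-Lipschitz functions $x\colon[0,1]\to\R$ with $x(0)=0$. For $p\in\{3,4\}$ define
\[
E(x)=\Big(x(1),\ \Big(\int_0^1t^ix(t)^j\,dt\Big)_{i\ge0,\ j\ge1,\ i+j\le p-1}\Big)\in\R^d,\qquad \mathcal K=E(\mathcal X).
\]
Here $d\le7$, and $\mathcal K$ is compact. The Lyndon words of length at most four in two letters are $0$, $1$ and words $0^i1^j$ with $i,j\ge1$. For $u=\dot x$ we have
\[
w_{0^i1^j}(u,1)=\int_0^1\frac{t^{i-1}}{(i-1)!}\,\frac{(x(1)-x(t))^j}{j!}\,dt.
\]
Hence $\W_p(U)$ is a polynomial image of $\mathcal K$.

\begin{Lemma}\label{lem:arcs}
For every $y\notin\mathcal K$ there is a minimizer $x\in\mathcal X$ of $\|E(x)-y\|$ with the following property. Outside at most $56$ intervals on which $x$ is affine, its graph lies in the zero set of a nonzero polynomial $Q(t,x)$ of degree at most $p-2$.
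\end{Lemma}
\begin{proof}
Let $\mathcal X_N\subset\mathcal X$ be the compact set of functions with slopes $\pm1$ and at most $N$ switchings. Let $x_N$ minimize $\|E-y\|$ on $\mathcal X_N$. The union of these sets is dense in $\mathcal X$, so a subsequence of $(x_N)$ converges uniformly to a minimizer $x$ on $\mathcal X$. Put $\lambda=y-E(x)\ne0$. Minimality means that
\begin{equation}\label{eq:min}
2\langle\lambda,E(\tilde x)-E(x)\rangle\le\|E(\tilde x)-E(x)\|^2\qquad(\tilde x\in\mathcal X).
\end{equation}
Write $\langle\lambda,E(\tilde x)\rangle=\lambda_0\tilde x(1)+\int_0^1F(t,\tilde x(t))\,dt$ and define
\[
Q=\partial_xF,\qquad \psi(t)=\lambda_0+\int_t^1Q(s,x(s))\,ds,\qquad Q_\pm=(\partial_t\pm\partial_x)Q.
\]
Define $\lambda_N,Q_N,\psi_N$ in the same way from $x_N$. Then $\psi_N\to\psi$ uniformly, and \eqref{eq:min} holds for $x_N$ and $\lambda_N$ with $\tilde x\in\mathcal X_N$.

The first variation of $\langle\lambda,E\rangle$ is $\int_0^1\psi\,\delta\dot x\,dt$. Hence $\dot x=\operatorname{sign}\psi$ almost everywhere on $\{\psi\ne0\}$. Likewise, $\psi_N$ vanishes at the switching times of $x_N$. If $Q\equiv0$, then $\psi\equiv\lambda_0\ne0$ and $x$ is affine, so the assertion holds with any polynomial. Assume $Q\not\equiv0$.

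Call the components of $\{t\in(0,1)\colon\psi(t)\ne0\}$ positive or negative \emph{arcs}, according to the sign of $\psi$. On an interval where $\psi$ vanishes we have $Q(t,x(t))=0$. It therefore suffices to show that there are at most $56$ arcs.

\emph{Step 1: signs at the midpoints.} On an interval where $x$ has slope $+1$, the function $\psi$ is a nonnegative polynomial of degree at most three, and $\psi''=-Q_+$ along $x$. For slope $-1$ it is nonpositive and $\psi''=-Q_-$.

Call an arc $(a,b)$ \emph{exceptional} if $x$ is affine on $[0,b]$ or on $[a,1]$. A nonzero cubic has at most one double zero, so there are at most four exceptional arcs. Every other arc has $\psi(a)=\psi(b)=0$. At its midpoint we then have $\psi=-\frac18(b-a)^2\psi''$, and therefore
\begin{equation}\label{eq:mid}
Q_+>0\ \text{ for a positive arc},\qquad Q_-<0\ \text{ for a negative arc}.
\end{equation}
Call a non-exceptional arc \emph{bad} if, at its midpoint, $Q_-<0$ for a positive arc or $Q_+>0$ for a negative arc. Otherwise call it \emph{good}.

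\emph{Step 2: approximation of an arc.} Let $(a,b)$ be non-exceptional. Let $I_N$ be a maximal interval containing $(a+b)/2$ on which $x_N$ is affine. We claim that $I_N\to[a,b]$.

Let $[a',b']$ be the limit of a subsequence. It contains $[a,b]$, since $\psi_N$ eventually has no zero in a given compact subset of $(a,b)$. The function $x$ is affine on $[a',b']$, so $0<a'$ and $b'<1$. Thus $a'$ and $b'$ are limits of switching times, and $\psi(a')=\psi(b')=0$. If $a'<a$, then $a$ is a double zero of the cubic $\psi$ on $[a',b']$. Together with $a'$ and $b$ this gives four zeros, which is impossible. The same argument shows $b'=b$.

\emph{Step 3: there are at most $14$ bad arcs.} Otherwise there are eight bad arcs with disjoint closures. Fix $N$ so large that the corresponding intervals $I_N$ are disjoint, lie in $(0,1)$ and satisfy the same strict inequalities for $Q_N$ at their midpoints.

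Translate both ends of one such interval by a small $\varepsilon$ of either sign. The new function belongs to $\mathcal X_N$, and the region between the two graphs is a parallelogram. If the slope on $I_N$ is $+1$, then $\langle\lambda_N,E\rangle$ changes by
\[
-2\int_0^\varepsilon\!\!\int_{I_N}Q_N\big(t+s,x_N(t)-s\big)\,dt\,ds=-\varepsilon^2|I_N|\,(Q_N)_-+O(|\varepsilon|^3).
\]
Here the affine function $(Q_N)_-$ is evaluated at the midpoint. The term of first order vanishes because $\psi_N$ is zero at both ends. For slope $-1$ the change is $\varepsilon^2|I_N|\,(Q_N)_++O(|\varepsilon|^3)$. In both cases the coefficient of $\varepsilon^2$ is positive.

The changes of $E$ caused by the eight translations add up, and the $j$-th one has the form $\varepsilon_je_j+O(\varepsilon_j^2)$ with $e_j\in\R^d$. Since $d\le7$, there is $\theta\ne0$ with $\sum_j\theta_je_j=0$. Take $\varepsilon_j=\varepsilon\theta_j$. Then the left-hand side of \eqref{eq:min} for $x_N$ is at least a positive multiple of $\varepsilon^2$, while the right-hand side is $O(\varepsilon^4)$. This is a contradiction.

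\emph{Step 4: the good arcs change their sign at most once.} Since $\deg Q\le2$, there are constants $A,B,C$ such that, along $x$,
\[
\frac d{dt}Q_+=A\,\frac{1+\dot x}2+B\,\frac{1-\dot x}2,\qquad
\frac d{dt}Q_-=B\,\frac{1+\dot x}2+C\,\frac{1-\dot x}2.
\]
Put $\gamma=Q_+$ if $AB\ge0$, and $\gamma=|B|Q_++|A|Q_-$ otherwise. In both cases $\gamma$ is monotone along $x$; in the second case the coefficient of $1+\dot x$ cancels. By \eqref{eq:mid}, we have $\gamma>0$ at the midpoints of good positive arcs and $\gamma\le0$ at the midpoints of good negative arcs. This proves the claim.

\emph{Step 5: counting.} A nonzero cubic cannot have two double zeros. So each good arc has a simple zero of $\psi$ at one end, where it touches an arc of the opposite sign. At most $18$ arcs are bad or exceptional, and they touch at most $36$ arcs. By Step~4, at most one pair of good arcs of opposite signs touch each other. The total is at most $18+36+2=56$.
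\end{proof}

\begin{Proposition}
If $U$ is a segment, then $\W_3(U)$ is semialgebraic and $\W_4(U)$ is definable in $\Rae$.
\end{Proposition}
\begin{proof}
The functions in Lemma~\ref{lem:arcs} consist of a bounded number of pieces. For $p=3$ each piece is affine. For $p=4$ each piece has the form $\ell\pm\sqrt q$ or $q/\ell$, with polynomials $\ell,q$ of degrees at most one and two.

The members of $\mathcal X$ with that many pieces of these forms make up a semialgebraic family $\mathcal X^0$, parametrized by the breakpoints and coefficients. The closure $\mathcal K^0$ of $E(\mathcal X^0)$ is semialgebraic for $p=3$. For $p=4$ it is definable in $\Rae$ by Proposition~\ref{prop:omin}(d).

Let $z\in\partial\mathcal K$ and $y\notin\mathcal K$. Every point of $\mathcal K$ nearest to $y$ is within $2\|y-z\|$ of $z$. Letting $y\to z$, Lemma~\ref{lem:arcs} gives $\partial\mathcal K\subset\mathcal K^0\subset\mathcal K$. Thus each component of $\R^d\setminus\mathcal K^0$ lies either inside or outside $\mathcal K$. By Proposition~\ref{prop:omin}(b), the set $\mathcal K$ is definable in the same structure as $\mathcal K^0$, and so is its polynomial image $\W_p(U)$.
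\end{proof}

\subsection{Obstructions to finite descriptions}\label{sub:neg}

Semialgebraic descriptions fail because of logarithms.

\begin{Proposition}\label{prop:log}
If the function
\[
H(a,b)=\int_0^1\delta^*\big((1-s)a+sb,U\big)\,ds,\qquad a,b\in\R^m,
\]
is semialgebraic, then $U$ is a polytope. In particular, $U$ is a polytope if $\W_2(U)$ is semialgebraic.
\end{Proposition}
\begin{proof}
The function $\sigma=\delta^*(\cdot,U)$ is $C^2$ on a dense open set with finitely many components. If its Hessian vanishes there, then $\nabla\sigma$ takes finitely many values $v_j$ on this set. Hence $\sigma=\max_j\langle\cdot,v_j\rangle$, and $U$ is a polytope.

Otherwise there are $l,e\in\R^m$ such that $f(\tau)=\sigma(l+\tau e)$ is $C^2$ with $f''>0$ on $[0,1]$. For $\zeta>0$, the points $(l+\tau e)/(\tau+\zeta)$, $0\le\tau\le1$, form a segment. Its affine parameter $s\in[0,1]$ satisfies $ds=\zeta(1+\zeta)(\tau+\zeta)^{-2}d\tau$. By homogeneity of $\sigma$,
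\[
H\Big(\frac l\zeta,\frac{l+e}{1+\zeta}\Big)=\zeta(1+\zeta)\int_0^1\frac{f(\tau)}{(\tau+\zeta)^3}\,d\tau.
\]
After two integrations by parts, the last integral equals a rational function of $\zeta$ plus $\frac12\int_0^1f''(\tau)(\tau+\zeta)^{-1}d\tau$. This term lies between two positive multiples of $\log(1/\zeta)$ as $\zeta\downarrow0$. A semialgebraic function has a Puiseux expansion at $0$ and cannot behave in this way.

Finally, $H$ is the support function of $\{(\int_0^1(1-s)u\,ds,\int_0^1su\,ds)\colon u(\cdot)\in U\}$, which is a projection of $\W_2(U)$.
\end{proof}

\begin{Proposition}
If $U$ is a segment, then $\W_4(U)$ is not semialgebraic.
\end{Proposition}
\begin{proof}
Take $U=[-1,1]$, $x(t)=1+\int_0^tu\,ds$ and $g(t)=\sqrt{1+t^2/4}$. The functional $\int_0^\theta(x^3-3g^2x)\,dt$ is a linear combination of iterated integrals of length at most four. If $\W_4(U)$ were semialgebraic, its minimum would be semialgebraic in $\theta>0$.

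Since $x\ge1-t\ge-2g$, we have
\[
x^3-3g^2x+2g^3=(x-g)^2(x+2g)\ge0.
\]
Equality holds for the admissible function $x=g$. Hence the minimum is $-2\int_0^\theta g^3\,dt$. This is a semialgebraic function minus $\frac32\operatorname{arsinh}(\theta/2)$, and so it is not semialgebraic.
\end{proof}

Definable descriptions fail because the iterated integrals can count the turns of a trajectory.

\begin{Proposition}
If $\dim U\ge2$, then $\W_3(U)$ is not definable in any o-minimal structure.
\end{Proposition}
\begin{proof}
Suppose that it is definable. By Lemma~\ref{lem:proj} we may assume that $U$ is a planar convex body. It is either a polygon or has a $C^2$ boundary arc with positive curvature.

If $U$ is a polygon, choose affine coordinates such that $U$ lies in the positive quadrant and coincides with it near $0$. As $\varepsilon\downarrow0$, its images under $u\mapsto u/(\varepsilon+u_1+u_2)$ converge to the triangle $\{u\ge0,\ u_1+u_2\le1\}$.

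Otherwise choose coordinates such that $U\subset\{u_2\ge0\}$ and the boundary near $0$ is $u_2=u_1^2+o(u_1^2)$. The maps
\[
u\mapsto\frac{(2\varepsilon u_1,\ u_2-\varepsilon^2)}{u_2+\varepsilon^2}
\]
send $\{u_2\ge u_1^2\}$ onto the unit disc without the point $(0,1)$. As $\varepsilon\downarrow0$, they contract the part of $U$ outside any fixed neighborhood of $0$ to that point. Hence the images of $U$ converge to the disc. By Lemma~\ref{lem:proj}, it remains to treat the disc and the triangle.

\emph{The disc.} For $r>0$ let $z(t)=(r,0)+\int_0^tu\,ds$ and
\[
I_r=\int_0^1\big(\|z\|^2-2r(z_1u_2-z_2u_1)+r^2\big)\,dt.
\]
This is a polynomial in $r$ and the iterated integrals of length at most three. The integrand is at least $(\|z\|-r)^2$. So $I_r=0$ if and only if $z$ runs counterclockwise with unit speed along the circle of radius $r$. A control with $I_r=0$ and $z(1)=z(0)$ exists exactly if $1/(2\pi r)\in\N$. This set of radii would be definable, contrary to Proposition~\ref{prop:omin}(b).

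\emph{The triangle.} Let $\dot\xi=(u_1,u_2,1-u_1-u_2)$, $\xi(0)=0$ and $(a,b)=(\xi_1-\xi_3,\xi_2-\xi_3)$. Put
\[
I_r=\int_0^1\big(b^2\,\dot\xi_1+(a-r)^2\,\dot\xi_2+(a-b)^2\,\dot\xi_3\big)\,dt.
\]
This is again a polynomial in $r$ and the iterated integrals of length at most three.

If $I_r=0$, the point $(a,b)$ stays on the three lines $b=0$, $a=r$ and $a=b$. Away from their intersections, it moves along them with the velocities $(1,0)$, $(0,1)$ and $(-1,-1)$, respectively. It spends no time at an intersection, since the two velocities available there do not have $0$ in their convex hull. Thus a closed path with $I_r=0$ consists of full turns along the triangle with vertices $(0,0)$, $(r,0)$, $(r,r)$, each taking the time $3r$. Such a path exists exactly if $1/(3r)\in\N$, and we reach the same contradiction.
\end{proof}

For a single input $u\in[0,1]$, let $G(X,Y)=(X-2Y)(2X-Y)$ and consider the following system in $\R^4$:
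\begin{equation}\label{eq:spiral}
\begin{aligned}
\dot X&=1-u, & \dot P&=u\,(5X-4Y),\\
\dot Y&=u, & \dot c&=(1-u)P^2+u\,(P+G)^2.
\end{aligned}
\end{equation}
We call the increment of the nondecreasing coordinate $c$ the \emph{cost}. The function $\tau=X+Y$ satisfies $\dot\tau=1$. In the coordinates $(X,Y,P,c)$, set
\[
z_a=(-1-a,\,a,\,0,\,0)\quad(0<a<1),\qquad z^*=(3,1,0,0).
\]

\begin{Proposition}\label{prop:spiral}
For the system \eqref{eq:spiral}, we have $z^*\in\Rs(5,z_a)$ if and only if $a=4^{-j}$ for some integer $j\ge1$. Consequently, $\W_5(U)$ is not definable in any o-minimal structure if $U$ is a segment.
\end{Proposition}
\begin{proof}
The function $N=P+G$ satisfies $\dot N=(1-u)(4X-5Y)$. On a trajectory with zero cost we have $(1-u)P=uN=0$ almost everywhere, and hence $PN\equiv0$. Where $N\ne0$, the point $(X,Y)$ moves to the right with $P=0$. Where $P\ne0$, it moves upwards with $N=0$.

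If $P=N=0$, then $G=0$, so $X=2Y$ or $Y=2X$. Since $Y\ge a>0$, the numbers $5X-4Y$ and $4X-5Y$ are then nonzero and have the same sign. Thus $P+N$ is strictly monotone near such a time, and there are only finitely many such times. The path of $(X,Y)$ is therefore a finite staircase which turns only on these two lines. It is horizontal at $z_a$ and at $z^*$.

A horizontal piece at height $b$ can turn only at $(b/2,b)$ or at $(2b,b)$. After a turn at the first point it never meets the two lines again. After a turn at the second it meets them only at $(2b,4b)$. Reaching $z^*$ thus requires $4^ja=1$.

Conversely, if $4^ja=1$, this staircase has zero cost. Indeed, $P$ is constant on its horizontal pieces, $N$ is constant on its vertical pieces, and $P=N$ at its corners. It reaches $z^*$ after the time $\tau(z^*)-\tau(z_a)=5$.

The end point of \eqref{eq:spiral} is a polynomial in the initial point and the iterated integrals of length at most five. If $\W_5([0,1])$ were definable, so would be $\{4^{-j}\colon j\ge1\}$. This is impossible, and Lemma~\ref{lem:proj} extends the conclusion to every segment.
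\end{proof}

This completes the proofs of Theorems~\ref{thm:class} and~\ref{thm:main}.

\subsection{Errors after a fixed time and linear systems}

The proof of Theorem~\ref{thm:main} detects the error in the first step. One might hope that this error is compensated later. We exclude this for the barriers $2$ and $5$. For a compact set $K$ define
\[
e_K(h)=\sup\big\{\dH(\Phi_h^k(x),\Rs(kh,x))\colon x\in K,\ 1\le kh\le3\big\}.
\]

\begin{Theorem}\label{thm:linear}
Let Assumption~\ref{ass}(i) be fulfilled and consider the class of linear systems $\dot x=Ax+Bu$, $u\in U$, with constant matrices.
\begin{enumerate}
\item[(a)] If $U$ is not a polytope, the largest convergence order of a semialgebraic method is $2$. For the system $\dot x_1=x_2$, $\dot x_2=u$ in $\R^{2m}$, no such method has $e_K(h)=o(h^2)$ for all compact $K$.
\item[(b)] There are definable methods of every order. If $U$ is a polytope, they can be chosen semialgebraic.
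\end{enumerate}
\end{Theorem}
\begin{proof}
(a) The order $2$ is attained by the set-valued Heun method with piecewise constant selections \cite{V1}, which is semialgebraic.

Suppose that $e_K(h)=o(h^2)$ for all $K$, and let $k=\lceil1/h\rceil$. The set $\Phi_h^{k+1}(0)=\Phi_h^k(\Phi_h(0))$ is within $o(h^2)$ of both
\[
e^{khA}\Phi_h(0)+\Rs(kh,0)\qquad\text{and}\qquad e^{khA}\Rs(h,0)+\Rs(kh,0).
\]
Subtracting support functions gives $\delta^*(l,\Phi_h(0))=\delta^*(l,\Rs(h,0))+o(h^2)$ uniformly for $\|l\|=1$. For $l_h=((a-b)/h^2,\,b/h)$ we have $\delta^*(l_h,\Rs(h,0))=H(a,b)$. Hence
\[
H(a,b)=\lim_{h\downarrow0}\delta^*(l_h,\Phi_h(0))
\]
is semialgebraic, contrary to Proposition~\ref{prop:log}.

(b) This is the moment approach of \cite{Fe}. For linear systems, \eqref{eq:taylor} depends on the control only through the moments $\int_0^1s^ju\,ds$, $j<p$. These fill a convex compact set with the support function
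\[
(l_0,\dots,l_{p-1})\mapsto\int_0^1\delta^*\Big(\sum_js^jl_j,U\Big)\,ds.
\]
It is definable in $\Rae$ by Proposition~\ref{prop:omin}(d). For a polytope the integrand is piecewise polynomial in $s$, with boundedly many breakpoints which depend semialgebraically on the $l_j$. The support function is then semialgebraic.
\end{proof}

\begin{Theorem}\label{thm:five}
Let Assumption~\ref{ass}(i) be fulfilled. Consider \eqref{eq:spiral}, with $u$ replaced by an affine function which maps $U$ onto $[0,1]$. For this system, no definable method has $e_K(h)=o(h^5)$ for all compact $K$.
\end{Theorem}
\begin{proof}
The reachable sets are those of \eqref{eq:spiral}. Suppose that such a method exists. The map
\[
D(X,Y,P,c)=(\rho X,\rho Y,\rho^2P,\rho^5c),\qquad\rho=h/5,
\]
sends trajectories to trajectories and multiplies their durations by $\rho$. Put $\Psi_h=D^{-1}\Phi_hD$ and $k=\lceil1/h\rceil$. If $Dz$ stays bounded, then
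\begin{equation}\label{eq:scaled}
\dH\big(\Psi_h^i(z),\Rs(5i,z)\big)=o(1)\qquad\text{for }i\in\{k,\,k+1,\,2k+1\}.
\end{equation}
The error in the coordinate $P$ is even $o(h^3)$.

\emph{Step 1: stability of the long horizontal pieces.} On the set
\[
\{\tau\le-1,\ Y\ge0\}\ \cup\ \{\tau\ge3.9,\ 0\le Y\le1.1\}
\]
we have $G\ge\kappa(1+X^2+Y^2)$ for some $\kappa>0$. As long as a trajectory stays in this set with $|P|\le\kappa/2$, we have $P+G\ge G/2$, and therefore
\[
|\dot Y|+|\dot P|\le Cu\,(P+G)^2\le C\dot c.
\]
By a continuity argument, a trajectory with cost $o(1)$ keeps $(Y,P)$ constant up to $o(1)$, regardless of its duration, in each of the following cases:
\begin{enumerate}
\item[(S1)] it starts with $(Y,P)=(a,0)$, $a>0$, and satisfies $\tau\le-1$;
\item[(S2)] it ends with $(Y,P)=(1,0)+o(1)$ and satisfies $\tau\ge3.9$.
\end{enumerate}
In case (S2), $P$ is nondecreasing, because $5X-4Y>0$ there.

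Let $Z$ be the set of $a\in(0,1)$ with the following property: for every $\eta>0$ there are $h<\eta$, a point $z$ and $w\in\Psi_h(z)$ such that
\[
\|z-z_a\|<\eta,\qquad\|w-z^*\|<\eta,\qquad P(w)\le h.
\]
This set is definable. We show that $Z=\{4^{-j}\colon j\ge1\}$, which contradicts Proposition~\ref{prop:omin}(b).

\emph{Step 2: $a=4^{-j}$ belongs to $Z$.} Extend the staircase of Proposition~\ref{prop:spiral} horizontally by the time $5k$ at both ends. It then joins $\zeta_0=z_a-(5k,0,0,0)$ to $z^*+(5k,0,0,0)$ with zero cost, and $D\zeta_0$ is bounded. By \eqref{eq:scaled} there is a chain $\zeta_{i+1}\in\Psi_h(\zeta_i)$ such that $\zeta_{2k+1}$ is within $o(1)$ of this end point.

Apply \eqref{eq:scaled} to the pairs
\[
(\zeta_0,\zeta_k),\quad(\zeta_0,\zeta_{k+1}),\quad(\zeta_k,\zeta_{2k+1}),\quad(\zeta_{k+1},\zeta_{2k+1}).
\]
The first two show that $D\zeta_k$ and $D\zeta_{k+1}$ are bounded, so that \eqref{eq:scaled} applies to the last two. For each pair there is a trajectory from the first point which ends within $o(1)$ of the second. Since $c$ is nondecreasing on trajectories, $c(\zeta_k)$ and $c(\zeta_{k+1})$ are $o(1)$. All four trajectories thus have cost $o(1)$.

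Now (S1), applied to the first trajectory, gives $\zeta_k=z_a+o(1)$. Likewise (S2), applied to the last one, gives $\zeta_{k+1}=z^*+o(1)$. The last trajectory ends with $P=o(h^3)$, and $P$ is nondecreasing on it. Hence $P(\zeta_{k+1})\le h$ for small $h$, and $a\in Z$.

\emph{Step 3: every $a\in Z$ is a power of $1/4$.} Take $h\to0$, $z\to z_a$ and $w\to z^*$ as in the definition of $Z$. We construct a trajectory of duration $5k$ from $w$. If $P(w)<0$, first use $u=1$ for a time $o(1)$ until $P=0$. Then use $u=0$. The cost is at most $o(1)+5kh^2=o(1)$, and the end point has $(Y,P,c)=(1,0,0)+o(1)$.

By \eqref{eq:scaled}, a point of $\Psi_h^k(w)\subset\Psi_h^{k+1}(z)$ has the same property. By \eqref{eq:scaled} again, so has the end point of a trajectory of duration $5(k+1)$ from $z$. This trajectory has cost $o(1)$. By (S2), its position at time $5$ is $z^*+o(1)$. The map $\Rs(5,\cdot)$ has a closed graph, so $z^*\in\Rs(5,z_a)$. Proposition~\ref{prop:spiral} gives $a=4^{-j}$. The proof is completed.
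\end{proof}

\subsection{Error estimate of the minimum time function}

Let $\mathcal S$ be a nonempty compact target, and let \eqref{eq:sys} be the time-reversed dynamics. The minimum time function is $T(x)=\inf\{t\ge0\colon x\in\Rs(t,\mathcal S)\}$. For $t=kh+\theta$ with $0\le\theta<h$, put $\Rs_h(t)=\Phi_\theta(\Phi_h^k(\mathcal S))$. Here $\Phi_h$ is the method \eqref{eq:taylor} and $\Phi_0$ is the identity. The proof of Proposition~\ref{prop:red}(a) gives a constant $C$ such that $\dH(\Rs_h(t),\Rs(t,\mathcal S))\le Ch^p$ on $[0,t_f]$ for small $h$. Define
\[
T_h(x)=\inf\{t\in[0,t_f]\colon\operatorname{dist}(x,\Rs_h(t))\le Ch^p\}.
\]
The argument for the next estimate is that of \cite[Theorem~3.7]{BL1}.

\begin{Corollary}
Let Assumptions~\ref{ass} be fulfilled, and let $T$ have a nondecreasing modulus of continuity $\omega$ on $\Omega=\{T\le t_f\}$. Then, for small $h$,
\[
0\le T(x)-T_h(x)\le\omega(2Ch^p)\qquad(x\in\Omega).
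\]
This estimate is achieved by a definable method with $p=4$ if $U$ is a segment, and by a semialgebraic method with $p=2$ if $U$ is a polytope.
\end{Corollary}
\begin{proof}
Since $x\in\Rs(T(x),\mathcal S)$, we have $T_h(x)\le T(x)$. If $\operatorname{dist}(x,\Rs_h(t))\le Ch^p$, there is $x'\in\Rs(t,\mathcal S)\subset\Omega$ with $\|x-x'\|\le2Ch^p$. Hence $T(x)\le t+\omega(2Ch^p)$. The last assertion follows from Theorem~\ref{thm:class}.
\end{proof}

\begin{Remark}
For a smooth single-input system whose minimum time function is H\"older continuous with exponent $1/k$, the error of this time discretization is $O(h^{4/k})$. By Theorem~\ref{thm:five}, no definable method can supply a bound on the reachable sets that would improve this estimate beyond $O(h^{5/k})$ for all smooth systems. We do not know whether a definable method of convergence order $5$ exists.
\end{Remark}

\begin{thebibliography}{99}

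\bibitem{AV} H.~Abels and E.~B.~Vinberg, On free two-step nilpotent Lie semigroups and inequalities between random variables, \emph{J. Lie Theory} 29 (2019), 79--87.

\bibitem{AG} A.~A.~Agrachev and R.~V.~Gamkrelidze, Symplectic geometry for optimal control, in: \emph{Nonlinear Controllability and Optimal Control}, Dekker, New York, 1990, 263--277.

\bibitem{ALS} A.~A.~Ardentov, E.~Le Donne and Yu.~L.~Sachkov, Sub-Finsler geodesics on the Cartan group, \emph{Regul. Chaotic Dyn.} 24 (2019), 36--60.

\bibitem{B} R.~Baier, Selection strategies for set-valued Runge--Kutta methods, in: \emph{Numerical Analysis and Its Applications}, Lecture Notes in Comput. Sci. 3401, Springer, 2005, 149--157.

\bibitem{BL1} R.~Baier and T.~T.~T.~Le, Construction of the minimum time function via reachable sets of linear control systems. Part I: Error estimates, arXiv:1512.08617.

\bibitem{BLp2} R.~Baier and T.~T.~T.~Le, Construction of the minimum time function via reachable sets of linear control systems. Part 2: Numerical computations, arXiv:1512.08630.

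\bibitem{CLR} G.~Comte, J.-M.~Lion and J.-P.~Rolin, Nature log-analytique du volume des sous-analytiques, \emph{Illinois J. Math.} 44 (2000), 884--888.

\bibitem{DF} A.~L.~Dontchev and E.~M.~Farkhi, Error estimates for discretized differential inclusions, \emph{Computing} 41 (1989), 349--358.

\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DM} L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{Fe} R.~Ferretti, High-order approximations of linear control systems via Runge--Kutta schemes, \emph{Computing} 58 (1997), 351--364.

\bibitem{Fu} A.~T.~Fuller, Study of an optimum non-linear control system, \emph{J. Electronics Control} 15 (1963), 63--71.

\bibitem{GK} L.~Gr\"une and P.~E.~Kloeden, Higher order numerical schemes for affinely controlled nonlinear systems, \emph{Numer. Math.} 89 (2001), 669--690.

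\bibitem{HH} S.~Haddad and A.~Halder, The curious case of integrator reach sets, Part I: Basic theory, arXiv:2102.11423.

\bibitem{KS} A.~J.~Krener and H.~Sch\"attler, The structure of small-time reachable sets in low dimensions, \emph{SIAM J. Control Optim.} 27 (1989), 120--147.

\bibitem{Re} C.~Reutenauer, \emph{Free Lie Algebras}, Oxford University Press, 1993.

\bibitem{V1} V.~M.~Veliov, Second-order discrete approximation to linear differential inclusions, \emph{SIAM J. Numer. Anal.} 29 (1992), 439--451.

\bibitem{V2} V.~M.~Veliov, On the time-discretization of control systems, \emph{SIAM J. Control Optim.} 35 (1997), 1470--1486.

\bibitem{GC} S.~Zivanovic Gonzalez, P.~Collins, L.~Geretti, D.~Bresolin and T.~Villa, Higher order method for differential inclusions, arXiv:2001.11330.

\end{thebibliography}

\end{document}
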